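\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Definition}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\FR}{\mathcal F}
\newcommand{\HR}{\mathcal H}
\newcommand{\PR}{\mathcal P}
\newcommand{\LR}{\mathcal L}
\newcommand{\CR}{\mathcal C}
\newcommand{\bV}{\mathbf V}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Pathwise strategies for stochastic differential games with infinite horizon\\
\large and a Riccati condition for the existence of the value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum stochastic differential games with Lipschitz coefficients and a controlled, possibly degenerate volatility, played in pathwise strategies with locally positive delay. Under Isaacs' condition, we prove that the value exists for every bounded Borel cost of the infinite trajectory which is uniformly continuous in a weighted supremum norm, provided that the weight solves a Riccati inequality. This covers pathwise long-run averages for nonexpansive, uniformly elliptic and Langevin dynamics, without any recurrence assumption. For linear dynamics with additive noise and the unweighted norm, the Riccati inequality is also necessary for all these games to have a value.
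\end{abstract}

\section{Introduction.}

This note extends the existence of a value in pathwise strategies to games which never end. Two players control the drift $f$ and the volatility $\sigma$ of a diffusion $X$. Player I minimizes, and Player II maximizes, the expectation of a function of the whole trajectory. Typical criteria are
\begin{equation}\label{examples}
E\Big[\limsup_{T\to\infty}\frac1T\int_0^T\ell(s,X_s,u_s,v_s)\,ds\Big]
\qquad\mbox{and}\qquad P\big[\,|X_s|\to\infty\,\big].
\end{equation}

For a finite horizon, the existence of a value under Isaacs' condition goes back to Fleming and Souganidis \cite{FS}. Cardaliaguet and Rainer \cite{CR} proved it, for a Lipschitz terminal cost, with strategies which react with a delay to the Brownian path and to the realized control of the opponent. S\^{\i}rbu \cite{S1,S2} obtained it with strategies which depend on the state only. Pham and Zhang \cite{PZ} and Possama\"{\i}, Touzi and Zhang \cite{PTZ} studied path-dependent costs, again on a finite horizon. Long-run problems for games have been treated under assumptions which force ergodicity: see \cite{BG,ABK} for stable nondegenerate diffusions and \cite{AB} for periodic data. With one player, ergodicity can be replaced by nonexpansivity \cite{QR,BGQ}. In discrete time, with finitely many actions and countably many states, no such assumption is needed: by the theorems of Martin \cite{M2} and of Maitra and Sudderth \cite{MS}, the value exists for every bounded Borel payoff.

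Criteria such as (\ref{examples}) are not uniform limits of criteria with finite horizon, and the statement valid in discrete time is false for differential games. We give in Section \ref{sec:3} a scalar game with average cost which satisfies Isaacs' condition and has no value. The obstruction is that a delay causes a small error on the state, which the dynamics may amplify later.

We show that it is enough to control this amplification in the directions which the noise does not reach. Assume that the coefficients are continuous, Lipschitz in $x$ and of linear growth, and that Isaacs' condition holds. Let $Q(s)$ be positive definite matrices such that, for some $\kappa>0$,
\begin{equation}\label{riccati}
\langle \dot Q\Delta,\Delta\rangle+2\langle Q\Delta,f-f'\rangle+\tr\big((\sigma-\sigma')^*Q(\sigma-\sigma')\big)\le \kappa\,|\sigma'^*Q\Delta|^2
\end{equation}
for all $s,x,x',u,v$. Here $\Delta=x-x'$, the maps $f,\sigma$ are evaluated at $(s,x,u,v)$, and $f',\sigma'$ are their values at $(s,x',u,v)$. Then the game has a value for every bounded Borel cost which is uniformly continuous for the norm $\sup_s|Q(s)^{1/2}x_s|$ (Theorem \ref{main}, which also allows a running cost). The strategies are those of \cite{CR}, with a delay bounded from below on bounded time intervals.

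Inequality (\ref{riccati}) always holds with $Q(s)=e^{-Cs}I$, so that the result contains the theorem of \cite{CR}. Its new content lies in the weights which do not decay. One can take $Q=I$ for nonexpansive dynamics, an exponentially growing $Q$ for Langevin dynamics, and an arbitrarily large $Q$ for uniformly elliptic ones. The first criterion in (\ref{examples}) is covered in these three cases, and the second in the last two. To our knowledge, the existence of these values was not known without a stability or compactness assumption. We make no claim about the convergence of the finite horizon values.

The proof rests on the auxiliary game with perfect information introduced by Martin \cite{M2}. Here its state space is uncountable and its winning strategies need not be measurable. We use them to move a fictitious state, in the spirit of the guides of Krasovskii and Subbotin \cite{KS}. The gap between the true and the fictitious state is controlled for all times by a log-Harnack inequality for the Isaacs equation (Lemma \ref{harnack}). For linear Markov semigroups, such inequalities can be found in \cite{RW,BWY}.

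Section \ref{sec:2} contains the existence of the value. Section \ref{sec:3} gives examples of weights and shows that, for linear dynamics, (\ref{riccati}) cannot be weakened.

\section{The stochastic differential game on an infinite horizon.}\label{sec:2}

The action sets $U$ and $V$ are compact subsets of Euclidean spaces, in which we fix two points $u_*$ and $v_*$. The maps $f$, $\sigma$ and $\ell$ are defined on $[0,\infty)\times\R^N\times U\times V$, with values in $\R^N$, $\R^{N\times d}$ and $\R$. We always assume that they are continuous and $L$-Lipschitz in $x$, with $|f|+|\sigma|\le L(1+|x|)$ and $|\ell|\le L$. The state $Z=(X,Y)\in\R^{N+1}$ includes the accumulated running cost:
\begin{equation}\label{dyn}
dX_s=f(s,X_s,u_s,v_s)\,ds+\sigma(s,X_s,u_s,v_s)\,dW_s,\qquad dY_s=\ell(s,X_s,u_s,v_s)\,ds .
\end{equation}

A {\it play from time $t$} consists of a filtered probability space carrying a Brownian motion $W$, an $\FR_t$-measurable initial state $Z_t$, and progressively measurable controls $u,v$. We solve (\ref{dyn}) on $[t,\infty)$ and set $Z_s=Z_t$ for $s<t$. Thus $Z$ is a random element of $\CR=C([0,\infty),\R^{N+1})$, endowed with the topology of locally uniform convergence. If $Z_t$ stays in a fixed compact set and $s,s'$ in a fixed bounded interval, then
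\begin{equation}\label{moment}
E|Z_s-Z_{s'}|^4\le C|s-s'|^2,
\end{equation}
with $C$ independent of the play. Conditioning a play on an event of $\FR_{t'}$, $t'\ge t$, gives a play from time $t'$.

Let $\Omega_t$ be the space of continuous paths $[t,\infty)\to\R^d$ which vanish at $t$, with the Wiener measure. Let $U_t$ and $V_t$ be the spaces of measurable maps from $[t,\infty)$ to $U$ and $V$, with the $L^1_{loc}$ topology. Controls which agree a.e.\ are identified.

\begin{Definition}\label{def:strategy}
A strategy of Player I at time $t$ is a Borel map $\alpha:\Omega_t\times V_t\to U_t$ with the following property. For every $T>t$ there is $\delta>0$ such that, if $t'\in[t,T]$ and $(\omega,v)=(\omega',v')$ on $[t,t']$, then $\alpha(\omega,v)=\alpha(\omega',v')$ on $[t,t'+\delta]$. The strategies $\beta:\Omega_t\times U_t\to V_t$ of Player II are defined likewise.
\end{Definition}

We call a Borel map $\omega\mapsto(u,v)\in U_t\times V_t$ {\it delayed} if, for every $T$, there is $\delta>0$ such that its restriction to $[t,t'+\delta]$ depends only on $\omega|_{[t,t']}$, for all $t'\in[t,T]$. The next lemma corresponds to Lemmas 2.2 and 2.3 of \cite{CR}. The second of these relies on the integral of Nutz \cite{N}; we give a direct Borel construction instead.

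\begin{Lemma}\label{fix}
(i) For any strategies $\alpha,\beta$ and any $\omega$, the system $u=\alpha(\omega,v)$, $v=\beta(\omega,u)$ has a unique solution, and this solution is delayed.

(ii) Fix an initial state $z$ and $s\ge t$. There is a Borel map $R_s(\omega,u,v)$, which depends only on the restrictions of its arguments to $[t,s]$, such that $Z_s=R_s(W,u,v)$ a.s.\ for every delayed pair $(u,v)$.
\end{Lemma}

\begin{proof}
(i) Let $\delta$ be a common delay on $[t,T]$. The equations determine $(u,v)$ on $[t,t+(k+1)\delta]$ as a Borel function of $(\omega,u,v)$ on $[t,t+k\delta]$. We conclude by induction on $k$, and let $T\to\infty$.

(ii) For $a<b$ and deterministic $(z',u,v)$, the solution at time $b$ of (\ref{dyn}) with $Z_a=z'$ is continuous in $L^2(P)$ with respect to $(z',u,v)$. It therefore has a version $F_{a,b}$ which is jointly Borel in $z'$ and in the restriction of $(u,v,W-W_a)$ to $[a,b]$. The map $F_{a,b}$ still gives the solution if $z'$ and $(u,v)|_{[a,b]}$ are $\FR_a$-measurable. Indeed, this is clear if they take countably many values, and follows in general by approximation, since they are independent of the increments of $W$ after $a$.

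Cut $[t,s]$ into $n$ equal intervals and compose the corresponding maps, starting from $z$. For a delayed pair, the result is a.s.\ equal to $Z_s$ as soon as the mesh is smaller than the delay. We let $R_s$ be its limit as $n\to\infty$ where the limit exists, and $0$ elsewhere.
\end{proof}

For a bounded Borel cost $\Phi:\CR\to\R$, let $J(t,z,\alpha,\beta)=E[\Phi(Z)]$, where $Z_t=z$ and the controls are given by Lemma \ref{fix}. The value functions are
\[
V^+(t,z)=\inf_\alpha\sup_\beta J(t,z,\alpha,\beta)\ \ge\ V^-(t,z)=\sup_\beta\inf_\alpha J(t,z,\alpha,\beta).
\]

The strategies which we construct have a simple form. A {\it feedback} of Player I consists of times $t=s_0<s_1<\cdots$ tending to infinity and of Borel maps $a_i$. It prescribes $u=u_*$ on $[s_0,s_1)$, and $u=a_i(Z_{s_0},\dots,Z_{s_{i-1}})$ on $[s_i,s_{i+1})$ for $i\ge1$. Feedbacks of Player II, and feedbacks on a bounded interval, are defined in the same way. If, at a given time, a player selects one of finitely many feedbacks according to the states sampled up to that time, he still uses a feedback: it suffices to merge the grids.

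Replacing each $Z_{s_i}$ by $R_{s_i}(\omega,u,v)$ turns a feedback into a strategy. By Lemma \ref{fix}, this strategy a.s.\ follows the feedback against any $\beta$. Hence, if $E[\Phi(Z)]\le c$ in every play from $(t,z)$ in which Player I follows a given feedback, then $V^+(t,z)\le c$. The symmetric statement holds for Player II and $V^-$.

\medskip
We now describe the costs under consideration.

\begin{Definition}\label{def:cost}
A weight is a $C^1$ map $Q$ from $[0,\infty)$ to the symmetric positive definite $N\times N$ matrices which satisfies (\ref{riccati}) for some $\kappa>0$. Given a weight, we set
\[
r(s)=1+\int_0^s\|Q(s')^{-1/2}\|_{op}\,ds',\qquad |(x,y)|_s=\max\Big\{|Q(s)^{1/2}x|,\ \frac{y^+}{r(s)}\Big\},
\]
and $\|z\|=\sup_{s\ge0}|z_s|_s\in[0,\infty]$ for $z\in\CR$. A cost $\Phi$ is $Q$-regular if it is bounded and Borel and if, for each $\epsilon>0$, there is $\rho>0$ such that
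\[
\|z-z'\|\le\rho\quad\Longrightarrow\quad\Phi(z)\le\Phi(z')+\epsilon .
\]
\end{Definition}

The gauge $|\cdot|_s$ is sublinear, but it is not even in $y$. In particular a $Q$-regular cost is nondecreasing in $y$. If $\Phi$ does not depend on $y$, the last condition is uniform continuity for $\sup_s|Q(s)^{1/2}x_s|$. It does not imply continuity on $\CR$.

The Hamiltonians are
\[
H^+(A,p,q,x,s)=\min_{u\in U}\max_{v\in V}\Big(\frac12\tr(\sigma\sigma^*A)+\langle f,p\rangle+q\,\ell\Big)(s,x,u,v),
\]
and $H^-$, defined with $\max_v\min_u$. Isaacs' condition reads
\begin{equation}\label{isaacs}
H^+(A,p,1,x,s)=H^-(A,p,1,x,s)\qquad\mbox{for all }(A,p,x,s).
\end{equation}
For $\ell=0$ this is the assumption of \cite{CR}. By homogeneity and continuity, it implies that $H^+=H^-$ whenever $q\ge0$. We consider the equations
\begin{equation}\label{hji}
w_s+H^\pm(D^2_xw,D_xw,w_y,x,s)=0 .
\end{equation}
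For each of them we use the standard comparison principle (see \cite{CIL,S1}): if a bounded u.s.c.\ viscosity subsolution and a bounded l.s.c.\ supersolution on $(a,b]\times\R^{N+1}$ are ordered at time $b$, they are ordered everywhere. We write
\[
\LR^{u,v}\varphi=\varphi_s+\frac12\tr(\sigma\sigma^*D^2_x\varphi)+\langle f,D_x\varphi\rangle+\ell\,\varphi_y ,
\]
and denote by $\HR$ the set of continuous maps $\R^{N+1}\to[0,1]$ which are nondecreasing in $y$.

The following result on bounded intervals is essentially known. We prove the version with delay which we need, by a variant of S\^{\i}rbu's asymptotic Perron method \cite{S2}.

\begin{Lemma}\label{stage}
Assume (\ref{isaacs}). Let $0\le a<b$ and $h\in\HR$. The two equations (\ref{hji}) have the same unique bounded continuous solution $w$ with $w(b,\cdot)=h$, and $S_{a,b}h:=w(a,\cdot)$ belongs to $\HR$. Moreover, for any compact set $D$ and any $\eta>0$, Player I has a feedback on $[a,b]$ such that, in every play in which he follows it,
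\[
E[h(Z_b)\,|\,\FR_a]\le S_{a,b}h(Z_a)+\eta\qquad\mbox{on }\{Z_a\in D\}.
\]
Player II has a feedback for which $E[h(Z_b)\,|\,\FR_a]\ge S_{a,b}h(Z_a)-\eta$ on $\{Z_a\in D\}$.
\end{Lemma}

\begin{proof}
We work on $[a-1,b]\times\R^{N+1}$, with coefficients frozen for $s<0$, and begin with $H^+$. Let $\PR$ be the set of functions $\psi=\min(\varphi_1,\dots,\varphi_m)$ such that $\psi(b,\cdot)\ge h$, each $\varphi_j$ is smooth and equal to a constant for large $|z|$, and
\begin{equation}\label{active}
\min_u\max_v\LR^{u,v}\varphi_j\le0\qquad\mbox{wherever }\varphi_j=\psi .
\end{equation}
The set $\PR$ contains $1$ and is stable under minima. Its elements are supersolutions, hence nonnegative. Let $\overline w=\inf\PR$, which is u.s.c.

We claim that $\overline w$ is a subsolution. Otherwise there is a smooth $\varphi$ such that $\overline w-\varphi$ has a strict maximum $0$ on a closed ball $B_2\subset(a-1,b)\times\R^{N+1}$, at its center, and $\min_u\max_v\LR^{u,v}\varphi<0$ on $B_2$. Let $B_1$ be the open ball with the same center and half the radius. By compactness there are $\mu>0$ and $\psi\in\PR$, $\psi\le1$, such that $\psi<\varphi-\mu$ on $B_2\setminus B_1$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $B_1$ and supported in $B_2$. Then $\tilde\varphi=\chi(\varphi-\mu)+2(1-\chi)$ is larger than $\psi$ outside $B_1$. Hence $\min(\psi,\tilde\varphi)\in\PR$. This function is smaller than $\overline w$ at the center, which is absurd.

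Next fix $z_0$ and $\mu>0$, and let $\varphi=h(z_0)+\mu+\Lambda|z-z_0|^2+C(b-s)$. Choose $\Lambda\ge2$ such that $\varphi(b,\cdot)\ge h$, and then $C\ge0$ such that $\LR^{u,v}\varphi\le0$ for $|z-z_0|\le1$. If $\chi(z)$ is a cut-off function equal to $1$ on this ball, then $\min(1,\chi\varphi+2(1-\chi))\in\PR$. This shows that $\overline w(b,\cdot)\le h$.

In the same way, the supremum $\underline w$ of the analogous family of maxima is a supersolution with $\underline w(b,\cdot)\ge h$. Comparison gives $\overline w\le\underline w$. Applied to the members of the two families, it also gives $\underline w\le\overline w$. Thus $w=\overline w=\underline w$ is the unique solution. The same construction applies to $H^-$. Since the equation is invariant under translations in $y$, comparison shows that $w$ is nondecreasing in $y$. Any test function which touches $w$ has therefore $\varphi_y\ge0$ at the contact point. By (\ref{isaacs}), $w$ solves both equations.

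By compactness there is $\psi=\min_j\varphi_j\in\PR$ with $\psi(a,\cdot)\le w(a,\cdot)+\eta/2$ on $D$. The maps $\LR^{u,v}\varphi_j(s,z)$ are bounded and uniformly continuous in $(s,z,u,v)$. Let $\eta'=\eta/(4(b-a))$. By (\ref{active}) there are Borel maps $j(s,z)$ and $u(s,z)$, with finitely many values, such that $\varphi_j=\psi$ and $\max_v\LR^{u,v}\varphi_j\le\eta'$ at $(s,z)$.

Cut $[a,b]$ by points $s_i$ into intervals of length $\theta<1$. Player I plays $u_*$ on $[s_i,s_i+\theta^2)$ and $u(s_i,Z_{s_i})$ on $[s_i+\theta^2,s_{i+1})$. Put $j=j(s_i,Z_{s_i})$. Since $\psi\le\varphi_j$, with equality at $(s_i,Z_{s_i})$, It\^o's formula and (\ref{moment}) give, on $\{Z_a\in D\}$,
\[
E[\psi(s_{i+1},Z_{s_{i+1}})-\psi(s_i,Z_{s_i})\,|\,\FR_a]\le E\Big[\int_{s_i}^{s_{i+1}}\LR^{u_s,v_s}\varphi_j(s,Z_s)\,ds\,\Big|\,\FR_a\Big]\le\theta(\eta'+o(1)).
\]
The term $o(1)$ tends to $0$ with $\theta$, uniformly in $i$ and in the play. Summing over $i$ gives the result for small $\theta$. For Player II we use the family of maxima associated with $H^-$.
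\end{proof}

The weight enters through the next lemma. For $\rho>0$ we set $\gamma=\kappa\rho^2$ and
\[
\Gamma(c)=\frac1\gamma\log(1+\gamma c),\qquad
d(s,x,y)=\frac{\langle Q(s)x,x\rangle}{\rho^2}+\frac{\big((y-L\rho\, r(s))^+\big)^3}{\rho^3}.
\]
The function $d$ is $C^{1,2}$, nonnegative and nondecreasing in $y$, and $d(s,0)=0$. Moreover $\min(d(s,\cdot),1)$ is Lipschitz continuous, and
\begin{equation}\label{elem}
c-\gamma/2\le\Gamma(c)\le c\quad\mbox{for }c\in[0,1],\qquad\quad d(s,z)\le1\ \Longrightarrow\ |z|_s\le(L+1)\rho .
\end{equation}

\begin{Lemma}\label{harnack}
Assume (\ref{isaacs}) and let $Q$ be a weight. If $k,h\in\HR$ satisfy $k(z)\le\Gamma(h(z'))+d(b,z-z')$ for all $z,z'$, then, for $0\le a<b$,
\[
S_{a,b}k(z)\le\Gamma\big(S_{a,b}h(z')\big)+d(a,z-z')\qquad\mbox{for all }z,z'.
\]
\end{Lemma}

\begin{proof}
Let $w_1(s,\cdot)=S_{s,b}k$ and $w_2(s,\cdot)=\Gamma(S_{s,b}h)$. Since $H^+$ is positively homogeneous in $(A,p,q)$, the function $w_2$ is a viscosity solution of
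\[
w_s+H^+(D_x^2w+\gamma\, D_xw\otimes D_xw,D_xw,w_y,x,s)=0 .
\]
Put $\zeta(z)=\log(1+|z|^2)$. By the growth assumptions, $\LR^{u,v}\zeta$ and $\sigma^*D_x\zeta$ are bounded.

Suppose that the conclusion fails. Then there is $\mu>0$ such that, for all small $\epsilon>0$, the function
\[
w_1(s,z)-w_2(s,z')-d(s,z-z')-\frac{\mu}{s-a}-\epsilon\zeta(z)-\epsilon\zeta(z')
\]
has a positive maximum over $s\in(a,b]$ and $z,z'\in\R^{N+1}$. Let $(s,z,z')$ be a maximum point and $\Delta=x-x'$. The assumption on $k$ and $h$ gives $s<b$. As $w_1-w_2\le1$, we have $d(s,z-z')\le1$, and therefore
\begin{equation}\label{close}
|\Delta|\le\rho\,\dot r(s).
\end{equation}

We apply the parabolic theorem on sums \cite[Theorem 8.3]{CIL} and subtract the two viscosity inequalities, bounding a difference of two $\min\max$ by the maximum of the differences. We test the matrix inequality on the columns of $\sigma$ and $\sigma'$, and let its error term tend to $0$, the point $(s,z,z')$ being fixed. With the notation of (\ref{riccati}), we obtain a pair $(u,v)$ such that
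\begin{align*}
\frac{\mu}{(b-a)^2}\le{}&\frac1{\rho^2}\Big(\langle\dot Q\Delta,\Delta\rangle+2\langle Q\Delta,f-f'\rangle+\tr\big((\sigma-\sigma')^*Q(\sigma-\sigma')\big)\Big)\\
&+d_y(s,z-z')\,\big(\ell-\ell'-L\rho\,\dot r(s)\big)
-\frac\gamma2\Big|\sigma'^*\Big(\frac{2Q\Delta}{\rho^2}-\epsilon D_x\zeta(z')\Big)\Big|^2+C\epsilon ,
\end{align*}
where $C$ does not depend on $\epsilon$. By (\ref{riccati}), the first term is at most $\kappa\rho^{-2}|\sigma'^*Q\Delta|^2$. The second is nonpositive by (\ref{close}). Since $|p-p'|^2\ge|p|^2/2-|p'|^2$, the third is at most $-\gamma\rho^{-4}|\sigma'^*Q\Delta|^2+C\epsilon^2$. As $\gamma=\kappa\rho^2$, we are left with $\mu(b-a)^{-2}\le C(\epsilon+\epsilon^2)$, which is false for small $\epsilon$.
\end{proof}

We can now prove the main step, which is an alternative. It uses the theorem of Borel determinacy (\cite{M1}, \cite[Theorem 20.5]{K}) in the following form. Two players alternately choose moves in an arbitrary set, with perfect information, and every position admits a legal move. If the winning condition is Borel for the product of the discrete topologies, then one of the players has a winning strategy.

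\begin{prop}\label{alt}
Assume (\ref{isaacs}). Let $Q$ be a weight and $\Phi$ a $Q$-regular cost with values in $[0,1]$. Fix $t\ge0$, $z_0\in\R^{N+1}$, $c\in(0,1]$ and $\epsilon\in(0,1)$. There is an open neighborhood $B$ of $z_0$ for which one of the following holds.
\begin{itemize}
\item[(I)] Player I has a feedback ensuring $E[\Phi(Z)]\le c+\epsilon$ in all plays with $Z_t\in B$.
\item[(II)] Player II has a feedback ensuring $E[\Phi(Z)]\ge c-\epsilon$ in all plays with $Z_t\in B$.
\end{itemize}
\end{prop}

\begin{proof}
It is enough to prove the statement with $8\epsilon$ in place of $\epsilon$.

\smallskip\noindent{\it Step 1: discretization.}
Choose $\rho>0$ such that $\gamma=\kappa\rho^2\le\epsilon$, and such that $\Phi(z)\le\Phi(z')+\epsilon$ whenever $\|z-z'\|\le(2L+3)\rho$. Let $D_0$ be the closed unit ball centered at $z_0$. We take $B\subset D_0$ so small that $|\pm(z-z_0)|_s\le\rho$ for $z\in B$ and $s\le t$. It will be reduced once more below.

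We choose times $t=t_0<t_1<\cdots$ tending to infinity with two properties. First, $|\cdot|_s\le2|\cdot|_{s'}$ whenever $s,s'$ lie in the same interval $[t_n,t_{n+1}]$. Second, the event
\[
G=\big\{\,|\pm(Z_s-Z_{s'})|_s\le\rho\ \mbox{ for all $n$ and all }s,s'\in[t_n,t_{n+1}]\,\big\}
\]
has probability at least $1-\epsilon$ in every play with $Z_t\in D_0$. This is possible by (\ref{moment}) and Kolmogorov's criterion, applied on each interval $[t+i,t+i+1]$ with an exceptional probability $\epsilon2^{-i-1}$. Put $S_n=S_{t_n,t_{n+1}}$ and $\eta_n=\epsilon2^{-n-1}$. Choose compact sets $D_{n+1}$ with $P[Z_{t_{n+1}}\notin D_{n+1}]\le\eta_n$ in all these plays, and let
\[
e_n=3\eta_n+\one_{\{Z_{t_{n+1}}\notin D_{n+1}\}},\qquad\mbox{so that}\qquad\sum_nE[e_n]\le4\epsilon .
\]

For a sequence $(z_n)_{n\ge0}$ starting at $z_0$, let $\hat z\in\CR$ be equal to $z_0$ on $[0,t]$, equal to $z_n$ at $t_n$, and affine in between. For $s\in[t_n,t_{n+1}]$, the vector $Z_s-\hat z_s$ is a convex combination of the vectors $(Z_s-Z_{t_i})+(Z_{t_i}-z_i)$, $i=n,n+1$. Consequently, on $G$,
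\begin{align}
|Z_{t_n}-z_n|_{t_n}\le(L+1)\rho\ \mbox{ for all }n&\quad\Longrightarrow\quad\Phi(Z)\le\Phi(\hat z)+\epsilon,\label{up}\\
|z_n-Z_{t_n}|_{t_n}\le(L+1)\rho\ \mbox{ for all }n&\quad\Longrightarrow\quad\Phi(\hat z)\le\Phi(Z)+\epsilon.\label{down}
\end{align}

\smallskip\noindent{\it Step 2: the auxiliary game.}
Two fictitious players, the Announcer and the Chooser, start from $z_0$ and $c_0=c$. In round $n\ge0$:
\begin{itemize}
\item the Announcer selects $h_{n+1}\in\HR$ such that $S_nh_{n+1}(z_n)\ge c_n$;
\item the Chooser selects $z_{n+1}\in\R^{N+1}$ such that $c_{n+1}:=h_{n+1}(z_{n+1})>0$.
\end{itemize}
Legal moves always exist: $h_{n+1}=1$ is legal, and a legal $h_{n+1}$ is not identically $0$, because $c_n>0$. The Announcer wins if $\liminf_nc_n\le\Phi(\hat z)$. The path $\hat z\in\CR$ and each $c_n$ depend continuously on the sequence of moves, so this condition is Borel. Hence one of the two players has a winning strategy.

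In both cases we define, along the true play, positions $p_n=(h_1,z_1,\dots,h_n,z_n)$ which extend each other and are consistent with the winning strategy. The position $p_0$ is empty. The construction may be abandoned; from then on we write $p_n=\dagger$, and the player concerned uses $u_*$ or $v_*$. Each $p_n$ will be a Borel function of $Z_{t_0},\dots,Z_{t_n}$ with finitely many values, and $p_n\ne\dagger$ will imply $Z_{t_n}\in D_n$. The rules below therefore define feedbacks, although the winning strategy has no regularity.

\smallskip\noindent{\it Step 3: if the Announcer wins, (II) holds.}
Denote by $h_p$ his move at position $p$. We maintain the following property as long as $p_n\neq\dagger$:
\begin{equation}\label{invariant}
|z_n-Z_{t_n}|_{t_n}\le\rho\qquad\mbox{and}\qquad S_nh_{p_n}(Z_{t_n})\ge c_n-\eta_n .
\end{equation}
Since $S_0h_{p_0}$ is continuous, it holds for $n=0$ if $B$ is small enough.

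Suppose that $p_n=p\ne\dagger$, and let $h=h_p$. On $[t_n,t_{n+1}]$, Player II follows the feedback given by Lemma \ref{stage} for $(h,D_n,\eta_n)$. The set $D'=\{z\in D_{n+1}:h(z)\ge\eta_n\}$ is compact. For each $z'\in D'$ the position $p'=(p,h,z')$ is legal, and $z'$ has an open neighborhood whose points $z$ satisfy
\[
|z'-z|_{t_{n+1}}\le\rho,\qquad h(z)\le h(z')+\eta_n,\qquad S_{n+1}h_{p'}(z)\ge h(z')-\eta_{n+1}.
\]
Cover $D'$ by finitely many of these neighborhoods. If $Z_{t_{n+1}}\in D'$, let $p_{n+1}$ be the position attached to the first one which contains $Z_{t_{n+1}}$. Otherwise let $p_{n+1}=\dagger$. Then (\ref{invariant}) is preserved.

Put $M_n=c_n$ if $p_n\ne\dagger$, and $M_n=0$ otherwise. On $\{p_n=p\}$ we have $M_{n+1}+e_n\ge h(Z_{t_{n+1}})+2\eta_n$. Lemma \ref{stage} and (\ref{invariant}) give
\[
E[M_{n+1}+e_n\,|\,\FR_{t_n}]\ge M_n ,
\]
and this is obvious on $\{p_n=\dagger\}$. So $M_n+\sum_{i<n}e_i$ is a submartingale bounded in $L^1$. It follows that $M_n$ converges a.s.\ to a limit $M_\infty\in[0,1]$, with $E[M_\infty]\ge c-4\epsilon$.

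If the construction is abandoned, then $M_\infty=0\le\Phi(Z)$. If it is not, the Announcer wins the resulting run, so that $M_\infty\le\Phi(\hat z)$. By (\ref{down}), we have $M_\infty\le\Phi(Z)+\epsilon$ on $G$ in both cases. Hence $E[\Phi(Z)]\ge c-6\epsilon$.

\smallskip\noindent{\it Step 4: if the Chooser wins, (I) holds.}
Denote by $\tau(p,h)$ his answer to the move $h$ at position $p$. For a position $p=(h_1,z_1,\dots,h_n,z_n)$ consistent with $\tau$, we set
\[
k_p(z)=\min\Big\{\Gamma(1),\ \inf_{h\ {\rm legal\ at}\ p}\Big(\Gamma\big(h(\tau(p,h))\big)+d\big(t_{n+1},z-\tau(p,h)\big)\Big)\Big\}.
\]
Replacing $d$ by $\min(d,1)$ does not change $k_p$. So $k_p$ is Lipschitz continuous, and it belongs to $\HR$. We claim that
\begin{equation}\label{claim}
S_nk_p(z)\le\Gamma(c_n)+d(t_n,z-z_n)\qquad\mbox{for all }z.
\end{equation}
Define $\bar h$ by
\[
\Gamma(\bar h(z'))=\sup_{z\in\R^{N+1}}\big(k_p(z'+z)-d(t_{n+1},z)\big).
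\]
The right-hand side is Lipschitz continuous, nondecreasing in $y'$, and lies in $[0,\Gamma(1)]$. Thus $\bar h\in\HR$. By Lemma \ref{harnack}, applied to $k_p$ and $\bar h$, the claim follows once we know that $S_n\bar h(z_n)\le c_n$.

Suppose on the contrary that $\eta:=S_n\bar h(z_n)-c_n>0$. By comparison, $h=(\bar h-\eta)^+$ satisfies $S_nh(z_n)\ge c_n$, so it is legal at $p$. Let $z'=\tau(p,h)$. Then $h(z')>0$, whence $h(z')=\bar h(z')-\eta$. On the other hand, the definition of $k_p$ gives $k_p(z'+z)-d(t_{n+1},z)\le\Gamma(h(z'))$ for all $z$, that is, $\bar h(z')\le h(z')$. This contradiction proves (\ref{claim}).

Put $M_n=\Gamma(c_n)+d(t_n,Z_{t_n}-z_n)$ if $p_n\ne\dagger$, and $M_n=\Gamma(1)$ otherwise. If $B$ is small enough, $M_0\le c+\epsilon$. Suppose that $p_n=p\ne\dagger$. On $[t_n,t_{n+1}]$, Player I follows the feedback given by Lemma \ref{stage} for $(k_p,D_n,\eta_n)$. The compact set $D'=\{z\in D_{n+1}:k_p(z)\le\Gamma(1)-\eta_n\}$ is covered by the open sets
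\[
O_h=\big\{z:\ \Gamma\big(h(\tau(p,h))\big)+d\big(t_{n+1},z-\tau(p,h)\big)<k_p(z)+\eta_n\big\},\qquad h\mbox{ legal at }p.
\]
Extract a finite subcover. If $Z_{t_{n+1}}\in D'$, take the first $O_h$ of this subcover which contains it, and let $p_{n+1}=(p,h,\tau(p,h))$. Otherwise let $p_{n+1}=\dagger$. In both cases
\[
M_{n+1}\le\Gamma(1)\qquad\mbox{and}\qquad M_{n+1}-e_n\le k_p(Z_{t_{n+1}})-\eta_n .
\]
By Lemma \ref{stage} and (\ref{claim}), we get $E[M_{n+1}-e_n\,|\,\FR_{t_n}]\le M_n$, which also holds on $\{p_n=\dagger\}$. Fatou's lemma gives $E[\liminf M_n]\le c+5\epsilon$.

If the construction is abandoned, then $\Phi(Z)\le1\le\liminf M_n+\epsilon$ by (\ref{elem}). If it is not, the Chooser wins the resulting run, so that
\[
\Phi(\hat z)<\liminf c_n\le\liminf M_n+\epsilon .
\]
In this case we also have $d(t_n,Z_{t_n}-z_n)\le M_n\le1$ for all $n\ge1$. By (\ref{elem}) and the choice of $B$, the assumption of (\ref{up}) is satisfied. Thus $\Phi(Z)\le\liminf M_n+2\epsilon$ on $G$ in both cases, and $E[\Phi(Z)]\le c+8\epsilon$.
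\end{proof}

\begin{thm}\label{main}
Assume Isaacs' condition (\ref{isaacs}). Let $Q$ be a weight and $\Phi$ a $Q$-regular cost. Then the game has a value:
\[
V^+(t,z)=V^-(t,z)=:\bV(t,z)\qquad\mbox{for all }(t,z)\in[0,\infty)\times\R^{N+1}.
\]
The map $\bV(t,\cdot)$ is continuous, and both players have $\epsilon$-optimal feedbacks for every $\epsilon>0$.

If moreover $\Phi$ depends only on the restriction of the trajectory to $[T,\infty)$, then $\bV$ is, on $[0,T]\times\R^{N+1}$, the unique bounded continuous viscosity solution of (\ref{hji}) with terminal condition $\bV(T,\cdot)$.
\end{thm}

\begin{proof}
We may assume that $0\le\Phi\le1$. Suppose that $V^+(t,z_0)>V^-(t,z_0)$. Apply Proposition \ref{alt} with $c$ the mean of these two numbers and $\epsilon$ smaller than half their difference. Then (I) gives $V^+(t,z_0)\le c+\epsilon$ and (II) gives $V^-(t,z_0)\ge c-\epsilon$, and both are impossible. So the value exists.

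For $c=\bV(t,z_0)+2\epsilon$, case (II) is excluded. Hence Player I has a feedback which ensures $\bV(t,z_0)+3\epsilon$ from a neighborhood of $z_0$; if $c>1$, any feedback does. In the same way Player II has a feedback which ensures $\bV(t,z_0)-3\epsilon$ from a neighborhood of $z_0$. In particular $|\bV(t,\cdot)-\bV(t,z_0)|\le3\epsilon$ near $z_0$.

Let now $\Phi$ depend only on the trajectory after $T$, and let $t<T$. Increasing the initial value of $Y$ only translates $Y$, for given strategies. So $h=\bV(T,\cdot)$ is nondecreasing in $y$, and $h\in\HR$. Fix $z$, and a compact set which contains $Z_T$ with probability at least $1-\epsilon$ in all plays from $(t,z)$. Cover it by finitely many neighborhoods $B_i$ of points $z_i$, obtained as above at time $T$. Player I follows the feedback of Lemma \ref{stage} for $(h,\{z\},\epsilon)$ on $[t,T]$. He then follows the feedback attached to the first $B_i$ which contains $Z_T$, or plays $u_*$ if there is none. Conditioning on the index $i$, we get
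\[
E[\Phi(Z)]\le E[h(Z_T)]+7\epsilon\le S_{t,T}h(z)+8\epsilon .
\]
Player II obtains the opposite bound in the same way. Therefore $\bV(t,\cdot)=S_{t,T}h$, and Lemma \ref{stage} concludes the proof.
\end{proof}

\section{Examples, and a converse for linear dynamics.}\label{sec:3}

We first list some weights. All the inequalities below are required for all $s,x,x',u,v$.

\begin{prop}\label{weights}
\begin{enumerate}
\item If $2\langle\Delta,f-f'\rangle+|\sigma-\sigma'|^2\le-\lambda|\Delta|^2$ for some $\lambda\in\R$, where $|\sigma|^2=\tr(\sigma\sigma^*)$, then $e^{\lambda s}I$ is a weight. This always holds with $\lambda=-2L-L^2$. We call the dynamics nonexpansive if $\lambda=0$ and dissipative if $\lambda>0$.
\item (Uniformly elliptic dynamics.) If $\sigma\sigma^*\ge\lambda I$ for some $\lambda>0$, then for every locally bounded function $q_0$ there is a weight $Q(s)\ge q_0(s)I$.
\item (Langevin dynamics.) Let $x=(x^1,x^2)\in\R^n\times\R^n$. Assume that the first component of the dynamics is $dX^1=X^2ds$, and that the volatility $\sigma_2$ of $X^2$ satisfies $\sigma_2\sigma_2^*\ge\lambda I$ for some $\lambda>0$. Then there is a weight of the form $e^sQ_0$.
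\end{enumerate}
\end{prop}

\begin{proof}
The first point is immediate. For the second, we may assume $q_0\ge1$. Take a continuous, positive, nonincreasing function $\pi\le1/q_0$, and let $1/q(s)=\int_s^\infty e^{-s'}\pi(s')\,ds'$. Then $q\ge q_0\ge1$ and $\dot q\le q^2$. For $Q=qI$, the left-hand side of (\ref{riccati}) is at most
\[
(1+L)^2q^2|\Delta|^2\le\lambda^{-1}(1+L)^2|\sigma'^*Q\Delta|^2 .
\]

For the third, put $\xi=\Delta^1+\Delta^2$ and define $Q_0$ by $\langle Q_0\Delta,\Delta\rangle=m|\Delta^1|^2+|\xi|^2$, with $m=3L^2+2$. The first component of $f-f'$ is $\xi-\Delta^1$, and $|\Delta|^2\le3|\Delta^1|^2+2|\xi|^2$. The left-hand side of (\ref{riccati}), divided by $e^s$, is therefore at most
\[
(m-2m+3L^2)|\Delta^1|^2+C|\xi|(|\Delta^1|+|\xi|)\le C'|\xi|^2 .
\]
On the other hand $|\sigma'^*Q\Delta|^2=e^{2s}|\sigma_2'^*\xi|^2\ge\lambda e^{s}|\xi|^2$.
\end{proof}

A bounded Lipschitz terminal cost $g(x_T)$ is $Q$-regular for every weight, and for this cost $\bV(T,x,y)=g(x)$. By the first point, Theorem \ref{main} with $\ell=0$ contains the theorem of \cite{CR}. For long-run costs we obtain the following.

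\begin{cor}\label{longrun}
Assume Isaacs' condition (\ref{isaacs}).
\begin{enumerate}
\item Let the dynamics be nonexpansive, uniformly elliptic or of Langevin type. Then the game has a value for every bounded Borel cost of $X$ which is uniformly continuous for the supremum norm on $[0,\infty)$. It also has a value for the average cost $\limsup_{s\to\infty}Y_s/s$, and for the corresponding $\liminf$. If the coefficients do not depend on time, the value for either average cost is a continuous function of $x$ alone, and it solves $H^\pm(D^2\bV,D\bV,0,x)=0$ in the viscosity sense.
\item Let the dynamics be dissipative, uniformly elliptic or of Langevin type. Then the game has a value for every bounded Borel cost such that $\Phi(z)\le\Phi(z')$ whenever $x_s-x'_s\to0$ as $s\to\infty$ and $y-y'$ is bounded from above.
\end{enumerate}
\end{cor}

\begin{proof}
In the first case there is a weight with $Q\ge cI$ for some $c>0$. Then $\|z-z'\|\le\rho$ implies $|x_s-x'_s|\le C\rho$ and $y_s-y'_s\le C\rho(1+s)$. So the costs in question are $Q$-regular, once the averages are truncated to $[-L,L]$, which does not affect the game. The averages depend only on the trajectory after $T$, for any $T$. For autonomous coefficients their values do not depend on $(t,y)$, and (\ref{hji}) reduces to the stated equation.

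In the second case there is a weight which grows at least exponentially, so that $r$ is bounded. Then $\|z-z'\|<\infty$ implies $\Phi(z)\le\Phi(z')$.
\end{proof}

The second statement applies to discontinuous costs, such as the indicator functions of the events $\{|X_s|\to\infty\}$ and $\{\limsup Y_s/s>c\}$.

We finally show that (\ref{riccati}) is the right condition for the linear dynamics
\begin{equation}\label{linear}
dX_s=\big(AX_s+b(s,u_s,v_s)\big)ds+\sigma\,dW_s ,\qquad\ell=0 .
\end{equation}

\begin{thm}\label{converse}
For constant matrices $A\in\R^{N\times N}$ and $\sigma\in\R^{N\times d}$, the following are equivalent.
\begin{itemize}
\item[(a)] There is a symmetric positive definite $Q$ with $A^*Q+QA\le Q\sigma\sigma^*Q$.
\item[(b)] The game (\ref{linear}) has a value at every initial position, for all $U$, $V$, every bounded continuous $b$ satisfying Isaacs' condition, and every bounded Borel cost of $X$ which is uniformly continuous for the supremum norm on $[0,\infty)$.
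\end{itemize}
\end{thm}

\begin{proof}
Under (a), $Q$ is a constant weight, and (b) follows from Theorem \ref{main}. Assume (b). We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^N$ and set, for $\lambda\in\mathbb C$,
\[
E_\lambda=\{\xi\in\mathbb C^N:\ A^*\xi=\lambda\xi,\ \sigma^*\xi=0\}.
\]
We first prove that
\begin{equation}\label{spectral}
E_\lambda=\{0\}\ \mbox{ if }{\rm Re}\,\lambda>0,\qquad E_\lambda\cap{\rm Range}(A^*-\lambda)=\{0\}\ \mbox{ if }{\rm Re}\,\lambda=0 .
\end{equation}

Suppose that $\xi\ne0$ contradicts (\ref{spectral}). Choose $\nu\in\R^N$ with $\langle\xi,\nu\rangle\ne0$, and let
\[
U=V=[-1,1],\qquad b(s,u,v)=(1-s)^+(u+v)\,e^{sA}\nu,\qquad X_0=0 .
\]
Isaacs' condition holds because the controls are separated. For $s\ge1$,
\[
e^{-\lambda s}\langle\xi,X_s\rangle=\langle\xi,\nu\rangle\,\Theta,\qquad\mbox{where}\quad\Theta=\int_0^1(1-s')(u_{s'}+v_{s'})\,ds' .
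\]
If ${\rm Re}\,\lambda>0$, let $\Phi(x)=0$ when $e^{-\lambda s}\langle\xi,x_s\rangle\to0$, and $\Phi(x)=1$ otherwise. If ${\rm Re}\,\lambda=0$, write $\xi=(A^*-\lambda)\xi'$. For $s\ge1$,
\[
d\big(e^{-\lambda s}\langle\xi',X_s\rangle\big)=\langle\xi,\nu\rangle\Theta\,ds+e^{-\lambda s}\langle\xi',\sigma\,dW_s\rangle ,
\]
so that $e^{-\lambda s}\langle\xi',X_s\rangle/s\to\langle\xi,\nu\rangle\Theta$ a.s. In this case let $\Phi(x)=0$ when $\langle\xi',x_s\rangle/s\to0$, and $\Phi(x)=1$ otherwise. In both cases $\Phi$ is Borel and invariant under bounded perturbations of the path, hence uniformly continuous. Moreover $\Phi(X)=\one_{\{\Theta\ne0\}}$ a.s.

Given $\beta$, the equation $u=-\beta(\omega,u)$ can be solved step by step, as in Lemma \ref{fix}. Its solution, viewed as a strategy of Player I which ignores $v$, leads to $u+v=0$. Hence $V^-(0,0)=0$. Given $\alpha$, with delay $\delta<1$ on $[0,1]$, consider the two deterministic controls $v=0$ and $v=\one_{[1-\delta,1]}$. They induce the same control $u$ on $[0,1]$, and thus different values of $\Theta$ for every $\omega$. The sum of the two expected costs is at least $1$, so $V^+(0,0)\ge1/2$. This contradicts (b), and (\ref{spectral}) is proved.

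Let $E$ be the sum of the spaces $E_\lambda$ with ${\rm Re}\,\lambda=0$. For such a $\lambda$, let $G_\lambda$ be the generalized eigenspace of $A^*$. By (\ref{spectral}), $E_\lambda$ has a complement in $G_\lambda$ which contains $(A^*-\lambda)G_\lambda$, and such a complement is invariant under $A^*$. We choose these complements compatibly with complex conjugation, and add the other generalized eigenspaces. This gives a complement $F$ of $E$ which is invariant under $A^*$ and under conjugation.

Pairing $x$ with suitable real bases of $E$ and $F$, we get coordinates in which
\[
A=\begin{pmatrix}A_0&0\\0&A_1\end{pmatrix},\qquad\sigma=\begin{pmatrix}0\\ \sigma_1\end{pmatrix},\qquad A_0^*=-A_0 .
\]
Condition (a) is invariant under this change of coordinates. By (\ref{spectral}) and $E\cap F=\{0\}$, the kernel of $\sigma_1^*$ contains no eigenvector of $A_1^*$ with ${\rm Re}\,\lambda\ge0$. By the Hautus criterion for stabilizability \cite{So}, there is a matrix $K$ such that all the eigenvalues of $A_1+\sigma_1K$ have negative real part. Let $Q_1$ be the positive definite solution of the Lyapunov equation
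\[
(A_1+\sigma_1K)^*Q_1+Q_1(A_1+\sigma_1K)=-I-K^*K .
\]
Then
\[
A_1^*Q_1+Q_1A_1=Q_1\sigma_1\sigma_1^*Q_1-I-(K+\sigma_1^*Q_1)^*(K+\sigma_1^*Q_1),
\]
and $Q={\rm diag}(I,Q_1)$ satisfies (a).
\end{proof}

The scalar case $A=1$, $\sigma=0$, $\nu=1$ of this construction, in which $X_s=e^s\Theta$ for $s\ge1$, has two further consequences.
\begin{enumerate}
\item With the running cost $\ell=\min(|x|,1)$, the long-run average equals $\one_{\{\Theta\ne0\}}$. So Isaacs' condition alone does not give a value for the average cost.
\item Theorem \ref{main} applies with $Q(s)=e^{-2s}$, and this weight is optimal. Indeed, let $q>0$ be continuous, with $q(s_k)e^{2s_k}\to\infty$ along a sequence $s_k\to\infty$. Consider the cost equal to $0$ if $e^{-s_k}x_{s_k}\to0$, and to $1$ otherwise. It is Borel and uniformly continuous for $\sup_sq(s)^{1/2}|x_s|$, and the corresponding game has no value.
\end{enumerate}

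\end{document}
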